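\documentclass[a4paper,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{condA}{Condition A}
\newtheorem*{condB}{Condition B}
\def\I{\mathrm{i}}
\def\E{\mathrm{e}}
\def\ZN{\mathbb{Z}}
\def\RN{\mathbb{R}}
\def\CN{\mathbb{C}}
\def\TT{\mathbb{T}}
\def\SP{\mathbb{S}}
\def\LL{\mathcal{L}}
\def\RNy{R_{\mathrm{Ny}}}
\DeclareMathOperator{\df}{def}

\begin{document}

\title{Phase Retrieval in Multivariate Paley-Wiener Spaces\\ at Any Rate above Four Times the Nyquist Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the recovery of compactly supported signals on $\RN^d$ from lattice samples of modulated Fourier intensities. We show that, in every dimension and for every compact support, any rate above four times the Nyquist-Landau rate suffices to determine every signal of finite energy up to a constant phase. No condition on zeros, no norm bound and no reference signal is needed. A generic bank of sufficiently many smooth modulators has this property, and for generic modulators the constant four cannot be lowered.
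\end{abstract}

\section{Introduction}

An optical detector records the intensity of a wave field but not its phase. A common remedy is to modulate the object with several known masks and to sample each of the resulting diffraction patterns. One then wants to know how many samples per unit volume determine the object.

In $\CN^N$ the answer is a redundancy of about four. A generic family of $4N-2$ intensities determines every vector \cite{BCE}, already $4N-4$ are enough \cite{CEHV}, and $4N-O(\log N)$ are necessary \cite{HMW}.

For signals on an interval, Yang, Pohl and Boche \cite[Theorem~1]{YPB} obtained recovery at four times the Nyquist rate, provided that the Fourier transform does not vanish on the points which link consecutive blocks of samples. In \cite{YPB,PYB} this hypothesis is traded for a norm bound, an added reference signal and a slightly higher rate. A multiband version, again with a non-vanishing hypothesis, was given in \cite{Yapar}. All signals on an interval can be reached by complex analysis. A Paley-Wiener function is determined by its modulus on two horizontal lines (\cite{MW}, see also \cite{Well}), and each line costs twice the Nyquist rate.

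Images, however, have two or three variables. Jaming and Rathmair \cite{JR} proved that $2d+1$ complete diffraction patterns determine every signal on $\RN^d$. For signals on a cube, sampling these patterns costs $(2d+1)2^d$ times the Nyquist rate. The factor $2^d$ comes with the interpolation of intensities: for a signal on $\SP$ their spectrum lies in $\SP-\SP$, and $|\SP-\SP|\ge 2^d|\SP|$. We know of no earlier result which recovers all signals with a redundancy bounded independently of $d$.

Here we prove that redundancy $4+\varepsilon$ suffices for all signals, in every dimension and for every compact support. We keep the architecture of \cite{YPB}, a finite bank of modulators followed by uniform sampling, but we neither propagate phases nor interpolate intensities. Instead, the dimension count of \cite{BCE,CEHV} is carried out on large windows of the sampling lattice. A direct count would again lose a factor $2^d$, because long filters see unknowns far outside the window. We therefore lengthen the filters for only one scalar channel of the signal at a time, which turns the loss into an additive constant. Baire's theorem then combines the channels.

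Sec.~\ref{sec:PW} fixes the notation and Sec.~\ref{sec:Meas} introduces the sampling system. The results are stated and proved in Sec.~\ref{sec:Main}, and Sec.~\ref{sec:Disc} discusses their scope.

\section{Sampling in Multivariate Paley-Wiener Spaces}
\label{sec:PW}

Let $d\ge1$, $T>0$ and $\TT=(-T/2,T/2)^d$. Our signal space is $\LL^2(\SP)$, where $\SP\subset\TT$ is compact. The Fourier transforms
\[
\widehat x(\omega)=\int_{\SP}x(t)\,\E^{\I t\cdot\omega}\,\mathrm dt
\]
form the Paley-Wiener space of $\SP$. Its \emph{Nyquist rate} is $\RNy=|\SP|/(2\pi)^d$, which is Landau's lower bound for stable sampling with known phases \cite{Landau}. We write $x\sim y$ if $y=\theta x$ for some $\theta\in\CN$ with $|\theta|=1$. All cubes are parallel to the axes.

Let $\beta>0$, and suppose that $\SP$ is covered by open cubes $Q_1,\dots,Q_N$ of side $L=2\pi/\beta$. Choose smooth functions $\varphi_j$ with compact support in $Q_j\cap\TT$ such that $\sum_j\varphi_j=1$ on $\SP$, and put
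\begin{equation}\label{eq:seq}
x_j(n)=\widehat{\varphi_jx}(\beta n),\qquad n\in\ZN^d,\quad j=1,\dots,N.
\end{equation}
The functions $\E^{-\I\beta n\cdot t}$ are an orthogonal basis of each $\LL^2(Q_j)$. So $x\mapsto\mathbf x=(x_1,\dots,x_N)$ is a linear injection of $\LL^2(\SP)$ into $\ell^2(\ZN^d;\CN^N)$.

\section{Measurement Methodology}
\label{sec:Meas}

As in \cite{YPB}, the signal is multiplied by $M$ modulators $p^{(m)}$, and the data are
\begin{equation}\label{eq:data}
c^{(m)}_n=\big|\widehat{p^{(m)}x}(\beta n)\big|^2,\qquad n\in\ZN^d,\quad m=1,\dots,M.
\end{equation}
The total sampling rate is $R=M/\beta^d$. Our modulators are exponential series
\[
p^{(m)}(t)=\sum_{k\in\ZN^d}\overline{\alpha^{(m)}_k}\,\E^{\I\lambda_k\cdot t},\qquad\lambda_k=2\pi k/T,
\]
with rapidly decreasing coefficients, that is, smooth $T$-periodic functions. The banks $p=(p^{(1)},\dots,p^{(M)})$ form a Fr\'echet space $\mathcal M$ under uniform convergence of all derivatives. The system is specified by $\beta$, $M$ and an auxiliary integer $N\ge1$.

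\subsection{Choice of the number of modulators}

\begin{condA}
The number of modulators satisfies $M\ge4N+\kappa_d$, where $\kappa_d=33\cdot102^d$.
\end{condA}

We have not optimized $\kappa_d$. What matters for the rate is that it does not depend on $N$.

\subsection{Choice of the sampling lattice}

\begin{condB}
The compact set $\SP\subset\TT$ can be covered by $N$ open cubes of side $2\pi/\beta$.
\end{condB}

Under Condition~B, modulators can realize any filter bank. Let $\mathcal P$ be the Fr\'echet space of $M\times N$ matrices $P$ whose entries are rapidly decreasing sequences on $\ZN^d$. Such a matrix acts by $(P\mathbf x)_m=\sum_jP_{m,j}*x_j$. Define $p_P\in\mathcal M$ by periodic extension of
\[
p_P^{(m)}(t)=\sum_{j=1}^N\varphi_j(t)\sum_{a\in\ZN^d}P_{m,j}(a)\,\E^{-\I\beta a\cdot t}.
\]
The map $P\mapsto p_P$ is linear and continuous, and \eqref{eq:seq} gives
\begin{equation}\label{eq:bank}
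\widehat{p_P^{(m)}x}(\beta n)=(P\mathbf x)_m(n).
\end{equation}

\section{Signal Reconstruction -- Main Results}
\label{sec:Main}

\begin{theorem}\label{thm:main}
Let $\beta>0$, and let $M$ and $N$ satisfy Condition~A. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal M$ with the following property. For every $p\in\mathcal G$ and every $\SP$ which satisfies Condition~B, every $x\in\LL^2(\SP)$ is determined in $\LL^2(\SP)$, up to a constant phase, by the samples \eqref{eq:data}.
\end{theorem}

The resulting rate is computed in Corollary~\ref{cor:rate}. Theorem~\ref{thm:main} follows from its counterpart for filter banks, in which moduli are taken entrywise.

\begin{theorem}\label{thm:bank}
Assume Condition~A. Those $P\in\mathcal P$ for which $|Px|=|Py|$ implies $x\sim y$, for all $x,y\in\ell^2(\ZN^d;\CN^N)$, form a dense $G_\delta$ set.
\end{theorem}

In both theorems, each measurement is the modulus of a linear functional on a separable Hilbert space, and this functional depends norm-continuously on the bank. Call $(x,y)$ a \emph{solution} for a bank if $x$ and $y$ give the same measurements. If a sequence of banks converges, then a weak limit of corresponding solutions is a solution for the limit bank. For a vector $\psi$ and $\gamma>0$, the set
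\[
\mathcal K(\psi,\gamma)=\{(x,y):\|x\|,\|y\|\le1,\ |\langle x,\psi\rangle|-|\langle y,\psi\rangle|\ge\gamma\}
\]
is weakly compact. Hence the set $\mathcal F(\psi,\gamma)$ of banks with a solution in $\mathcal K(\psi,\gamma)$ is closed.

If $x\not\sim y$, then $|\langle x,\cdot\rangle|\ne|\langle y,\cdot\rangle|$ by polarization. After scaling and possibly exchanging $x$ and $y$, we see that the banks for which recovery fails form the union of the sets $\mathcal F(\psi,\gamma)$, with $\gamma$ rational and $\psi$ in any fixed countable dense set. So the good banks form a $G_\delta$ set, and only their density has to be proved.

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:bank}]
Fix $\SP$ and $p\in\mathcal M$. Multiply $p^{(m)}$ by a smooth function with compact support in $Q_j$ which equals one on the support of $\varphi_j$, and periodize with period $L$. The Fourier coefficients of these functions define $P^*\in\mathcal P$ with $p_{P^*}=p$ on $\SP$. Let $P\to P^*$ through the set of Theorem~\ref{thm:bank}. The banks $p+p_{P-P^*}$ converge to $p$ and agree with $p_P$ on $\SP$. By \eqref{eq:bank} they determine $\mathbf x$, and thus $x$, up to a constant phase. So the banks which are good for $\SP$ form a dense $G_\delta$ set.

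Every set which satisfies Condition~B lies in a finite union of closed cubes with rational vertices which still satisfies Condition~B. There are countably many such unions, and we let $\mathcal G$ be the intersection of their sets of good banks.
\end{proof}

\subsection{Three lemmas on Toeplitz ranks}

Put $D_s=\{-s,\dots,s-1\}^d$ and order $\ZN^d$ lexicographically. This order $\prec$ is translation invariant. Sequences on a subset of $\ZN^d$ are extended by zero. For $\zeta:\ZN^d\to\CN^2$ let $\rho_s(\zeta)$ be the rank of
\[
H_s(\zeta):\CN^{D_s}\to(\CN^2)^{D_s},\qquad q\mapsto(q*\zeta)|_{D_s}.
\]
It is nondecreasing in $s$ and at most $(2s)^d$. A scalar sequence $\nu$ is treated as $(\nu,0)$.

\begin{lemma}\label{lem:peak}
If $0\ne\nu\in\ell^2(\ZN^d)$, then $\rho_s(\nu)\ge(2s)^d|\nu(0)|^2/\|\nu\|^2$.
\end{lemma}

\begin{proof}
The matrix $(\nu(n-a))_{n,a\in D_s}$ has trace $(2s)^d\nu(0)$ and squared Frobenius norm at most $(2s)^d\|\nu\|^2$. Every square matrix $H$ satisfies $|\operatorname{tr}H|^2\le\operatorname{rank}(H)\|H\|_F^2$.
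\end{proof}

For a finite dimensional space $W$ of finitely supported $\CN^2$-valued sequences, let
\[
W_n=\{w(n):w\in W,\ w(n')=0\text{ for all }n'\prec n\}\subset\CN^2.
\]
Gaussian elimination gives $\dim W=\sum_n\dim W_n$. Now let $W$ be the range of $H_s(\zeta)$, and let $b$ divide $s$. A \emph{cell} is a set $g+\{0,\dots,b-1\}^d$ with $g\in b\ZN^d$. A cell $C\subset D_s$ is \emph{active} for $\zeta$ if $W_n$ is one and the same nonzero space $W_C$ for all $n\in C$. Translating the filter gives the following property.
\begin{itemize}
\item[(T)] Let $C$ be active, $g\in\ZN^d$, $n\in C+g$ and $w\in W_C$. Then there is a $q$ supported in $D_s+g$ such that $q*\zeta$ equals $w$ at $n$ and vanishes at all earlier points of $D_s+g$.
\end{itemize}
The next lemma passes from an almost invariant subspace to an almost invariant set, an idea from the theory of amenable algebras \cite{Bart,Gromov}.

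\begin{lemma}\label{lem:cells}
Suppose that $\rho_s(\zeta)\ge40\,d\,b^d(2s)^{d-1}$. Then the number $J$ of active cells satisfies $\rho_s(\zeta)\le4Jb^d$.
\end{lemma}

\begin{proof}
Let $e$ be a standard unit vector and let $W'$ be the translate of $W$ by $e$, so that $W'_n=W_{n-e}$. Consider the $q$ which are supported in $D_s\cap(D_s+e)$ and for which $q*\zeta$ vanishes on the symmetric difference of these two boxes. They have codimension at most $5(2s)^{d-1}$ in $\CN^{D_s}$. Their image $V$ under $H_s(\zeta)$ lies in $W\cap W'$, and it has codimension at most $5(2s)^{d-1}$ in $W$ and in $W'$. So $W_n=V_n=W_{n-e}$ for all but $10(2s)^{d-1}$ points $n$. Hence $W_n$ is constant on all but $10d(2s)^{d-1}$ cells, and
\[
\rho_s(\zeta)\le2b^d\big(J+10d(2s)^{d-1}\big)\le2Jb^d+\rho_s(\zeta)/2.\qedhere
\]
\end{proof}

The third lemma says that a family of sequences of small rank has few parameters. The description of the tangent space in its proof is familiar for catalecticant matrices \cite{IK}. A dot denotes a directional derivative.

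\begin{lemma}\label{lem:tangent}
Let $\zeta$ depend in a $C^1$ way on a parameter in an open subset of a finite dimensional real space, and let $\rho_s(\zeta)=r$ be constant. Then the differential of $\zeta|_{D_s-D_s}$ has real rank at most $6\cdot2^dr$.
\end{lemma}

\begin{proof}
Fix the parameter, and let $\lambda^{\mathrm T}H_s(\zeta)=0$ and $H_s(\zeta)w=0$. Since the rank is constant, $w$ extends locally to a $C^1$ family of kernel vectors. Differentiation gives $\lambda^{\mathrm T}H_s(\dot\zeta)w=0$. With $\check w(a)=w(-a)$ this reads
\begin{equation}\label{eq:ann}
\sum_{n\in D_s-D_s}(\lambda*\check w)(n)^{\mathrm T}\,\dot\zeta(n)=0.
\end{equation}
Order the positions $(n,j)\in\ZN^d\times\{1,2\}$ first by $n$ and then by $j$, and call the first nonzero position of a sequence its leading position. A subspace has as many leading positions as its dimension. So all but $r$ elements of $D_s\times\{1,2\}$ lead some $\lambda$, and all but $r$ points of $-D_s$ lead some $\check w$. If $(n',j)$ leads $\lambda$ and $n''$ leads $\check w$, then $(n'+n'',j)$ leads $\lambda*\check w$.

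Every $n\in D_s-D_s$ is the sum of $\lfloor n/2\rfloor\in D_s$ and $\lceil n/2\rceil\in-D_s$, and both rounding maps are at most $2^d$-to-one. Therefore all but $2^dr+2\cdot2^dr$ positions lead some $\lambda*\check w$. By \eqref{eq:ann}, $\dot\zeta|_{D_s-D_s}$ lies in a space of complex dimension at most $3\cdot2^dr$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bank}}

We identify $\CN$ with $\RN^2$ and use three facts on semialgebraic sets \cite{BCR,vdD}.
\begin{itemize}
\item A set defined from polynomial inequalities by Boolean operations and real quantifiers is semialgebraic.
\item A semialgebraic surjection has a semialgebraic section.
\item A semialgebraic map on an open ball is $C^1$ on a smaller open ball. If it has finitely many values, it is constant there.
\end{itemize}
Passing to such a smaller ball will be called \emph{shrinking}.

By Baire's theorem it suffices to show that $\mathcal F(\psi,\gamma)$ has empty interior for every finitely supported $\psi$ and every $\gamma>0$. Suppose that it contains a nonempty open set $\mathcal U$, and write $\mathcal K=\mathcal K(\psi,\gamma)$. With $h_j(a)=\overline{\psi_j(-a)}$, attach to a pair $(x,y)$ the sequences
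\[
\xi=\sum_jh_j*x_j,\qquad\eta=\sum_jh_j*y_j,\qquad\zeta=(\xi,\eta),
\]
and $\nu_\theta=\theta\xi-\eta$ for $|\theta|=1$. Then $\xi(0)=\langle x,\psi\rangle$ and $\eta(0)=\langle y,\psi\rangle$. On $\mathcal K$ we thus have $|\nu_\theta(0)|\ge\gamma$ and $\|\nu_\theta\|\le2\|h\|_1$, and Lemma~\ref{lem:peak} gives
\begin{equation}\label{eq:low}
\rho_s(\zeta)\ge\rho_s(\nu_\theta)\ge\frac{\gamma^2}{4\|h\|_1^2}\,(2s)^d .
\end{equation}

Choose $P^0\in\mathcal U$ with finitely supported entries. For finitely supported filters $q=(q_1,\dots,q_M)$ put $P^q_{m,j}=P^0_{m,j}+q_m*h_j$, so that
\begin{equation}\label{eq:pert}
\begin{split}
(P^qx)_m&=(P^0x)_m+q_m*\xi,\\
(P^qy)_m&=(P^0y)_m+q_m*\eta .
\end{split}
\end{equation}
For a cell $C$ let $C^\circ$ be the set of $n\in C$ such that $n-a\in C$ whenever $P^0(a)\ne0$. Fix the side $b$ of the cells so large that
\begin{equation}\label{eq:b}
M|C^\circ|>(M-1)\,b^d .
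\end{equation}
Finally, put $\Gamma=17^d$.

\smallskip\noindent\emph{Step 1: Choice of the scale.}
On $\mathcal K$ define
\[
\Phi_s(x,y)=\rho_s(\zeta)\cdot\min_{|\theta|=1}\rho_s(\nu_\theta)\in\{1,\dots,(2s)^{2d}\}.
\]
This function is weakly lower semicontinuous, because matrix rank is lower semicontinuous and the circle is compact. For $P\in\mathcal U$ let $\Psi_s(P)$ be the minimum of $\Phi_s$ over the solutions for $P$ in $\mathcal K$. By weak compactness, $\Psi_s$ is lower semicontinuous. Let $\mu_s$ be the maximum of $\Psi_s(P^q)$ over
\[
\mathcal Q_s=\{q\in(\CN^{D_s})^M:P^q\in\mathcal U\}.
\]
Since $1\le\mu_s\le(2s)^{2d}$ and $\Gamma>4^{2d}$, we have $\mu_{4s}\le\Gamma\mu_s$ for infinitely many $s\in\{b,4b,16b,\dots\}$. Fix such an $s$ for which the right side of \eqref{eq:low} is at least $40\,d\,b^d(2s)^{d-1}$. Active cells always refer to this $s$. Lemma~\ref{lem:cells} applies to $\zeta$ and to every $\nu_\theta$, for every pair in $\mathcal K$.

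The set $\{q\in\mathcal Q_{4s}:\Psi_s(P^q)\ge\mu_s\}$ is open, since $\Psi_s$ is integer valued and lower semicontinuous. It is nonempty, since $\mathcal Q_s\subset\mathcal Q_{4s}$. Let $\Omega$ be an open ball in it. For $q\in\Omega$, a solution in $\mathcal K$ which minimizes $\Phi_{4s}$ satisfies $\Phi_{4s}\le\mu_{4s}\le\Gamma\mu_s$ and $\Phi_s\ge\mu_s$. So for every $q\in\Omega$ there is a pair with
\begin{equation}\label{eq:sel}
\begin{gathered}
(x,y)\in\mathcal K,\qquad\Phi_{4s}(x,y)\le\Gamma\,\Phi_s(x,y),\\
|P^qx|=|P^qy|\ \text{ on }D_{4s}.
\end{gathered}
\end{equation}

We claim that \eqref{eq:sel} implies
\begin{equation}\label{eq:doub}
\rho_{4s}(\zeta)\le\Gamma\rho_s(\zeta),\qquad\rho_{4s}(\nu_\theta)\le2\Gamma\rho_s(\nu_\theta)
\end{equation}
for all $|\theta|=1$. Both factors of $\Phi_s$ are nondecreasing in $s$, so each grows by a factor of at most $\Gamma$. This proves the first inequality, and also the second one for a minimizer $\theta_0$ of $\rho_{4s}(\nu_\theta)$. For $\theta\ne\theta_0$ put $r=\rho_s(\nu_\theta)$ and $r_0=\rho_s(\nu_{\theta_0})$. The sequences $\xi$ and $\eta$ are linear combinations of $\nu_\theta$ and $\nu_{\theta_0}$, so $\rho_s(\zeta)\le r+r_0$. Hence
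\[
\rho_{4s}(\nu_\theta)\,r_0\le\Phi_{4s}\le\Gamma(r+r_0)\min(r,r_0)\le2\Gamma rr_0,
\]
which proves the claim.

\smallskip\noindent\emph{Step 2: A smooth family of pairs.}
Apart from the norm bounds, \eqref{eq:sel} involves only the entries of $x$ and $y$ in a finite box which does not depend on $q$. Truncation to this box preserves the norm bounds. For truncated pairs, \eqref{eq:sel} is a semialgebraic condition on $(q,x,y)$. So there is a semialgebraic map $q\mapsto(x,y)$ on $\Omega$ which satisfies \eqref{eq:sel}, and hence \eqref{eq:low} and \eqref{eq:doub}. Shrink $\Omega$ so that this map is $C^1$ and so that $\rho_{4s}(\zeta)$ and the set of active cells of $\zeta$ are constant. From now on, a dot is the derivative in a direction $\dot q\in(\CN^{D_{4s}})^M$.

\smallskip\noindent\emph{Step 3: Vanishing outputs are nearly independent.}
For a finite set $Z$ of pairs $(m,n)$, let the \emph{defect} $\df(Z)$ be $|Z|$ minus the rank of the functionals $v\mapsto(P^0v)_m(n)$, $(m,n)\in Z$. Let $\theta$ be a unimodular semialgebraic function on $\Omega$ and put $u=\theta x-y$. For a cell $C\subset D_{4s}$ define
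\[
Z(\theta,C)=\{(m,n):n\in C^\circ,\ (P^qu)_m(n)=0\}.
\]
We show that, after shrinking $\Omega$, these sets are constant and
\begin{equation}\label{eq:def}
\sum_{C\subset D_{2s}}\df Z(\theta,C)\le24\cdot2^d\,\Gamma\,(6s)^d .
\end{equation}

Write $\nu=\nu_\theta$. Shrink $\Omega$ so that $\theta$ is $C^1$ and so that the sets $Z(\theta,C)$, the rank $\rho_{4s}(\nu)$ and the set of active cells of $\nu$ are constant. Let $J'\ge1$ be the number of these cells, and fix $q\in\Omega$. Let $\mathcal T'$ be the real space of directions $\dot q$ for which $\dot\nu=0$ on $D_{4s}-D_{4s}$. By Lemma~\ref{lem:tangent} at scale $4s$, by \eqref{eq:doub} and by Lemma~\ref{lem:cells},
\[
\operatorname{codim}\mathcal T'\le48\cdot2^d\,\Gamma J'b^d .
\]
For $\dot q\in\mathcal T'$ we have $q_m*\dot\nu=0$ on $D_{4s}$. Differentiating the identity $(P^qu)_m(n)=0$ therefore gives
\begin{equation}\label{eq:lin}
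(\dot q_m*\nu)(n)=-(P^0\dot u)_m(n),\qquad(m,n)\in Z(\theta,C).
\end{equation}

Let $g\in b\ZN^d\cap D_{3s}$, so that $D_s+g\subset D_{4s}$. Let $Z$ be the union of the sets $Z(\theta,C+g)$ over the active cells $C$ of $\nu$. By (T), the map $\dot q\mapsto((\dot q_m*\nu)(n))_{(m,n)\in Z}$ is onto $\CN^Z$. By \eqref{eq:lin}, it sends $\mathcal T'$ into a subspace of real codimension $2\sum_C\df Z(\theta,C+g)$. Consequently
\[
\sum_{C\text{ active for }\nu}\df Z(\theta,C+g)\le24\cdot2^d\,\Gamma J'b^d .
\]
Sum this over the $(6s/b)^d$ values of $g$. For each active $C$, the cells $C+g$ include all cells of $D_{2s}$. Division by $J'$ yields \eqref{eq:def}.

\smallskip\noindent\emph{Step 4: Choice of the equations.}
From now on $C$ runs through the $J\ge1$ active cells of $\zeta$. If $W_C$ is the line spanned by $(1,\theta)$ with $|\theta|=1$, put $\theta_C=\theta$. Otherwise put $\theta_C=1$. These are finitely many semialgebraic functions of $q$, and we apply Step~3 to each of them in turn.

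For each of the $(2s/b)^d$ points $g\in b\ZN^d\cap D_s$, the cells $C+g$ lie in $D_{2s}$. Averaging over $g$ and using \eqref{eq:def}, we find one $g$ with
\begin{equation}\label{eq:Delta}
\Delta:=\sum_C\df Z(\theta_C,C+g)\le24\cdot6^d\,\Gamma Jb^d .
\end{equation}
Fix this $g$ and a point $q\in\Omega$, and put
\begin{gather*}
\Sigma=\bigcup_C(C+g),\qquad Z=\bigcup_CZ(\theta_C,C+g),\\
\mathcal I=\{1,\dots,M\}\times\bigcup_C(C+g)^\circ .
\end{gather*}
Let $\mathcal T$ be the real space of directions $\dot q$ for which $\dot\zeta=0$ on $D_{4s}-D_{4s}$ and $\dot\theta_C=0$ for all $C$. Lemma~\ref{lem:tangent}, \eqref{eq:doub} and Lemma~\ref{lem:cells} give
\begin{equation}\label{eq:T}
\operatorname{codim}\mathcal T\le24\cdot2^d\,\Gamma Jb^d+J .
\end{equation}

\smallskip\noindent\emph{Step 5: The dimension count.}
Let $\mathcal X$ be the complex space of triples $(\dot q,v,v')$ with $\dot q\in(\CN^{D_{4s}})^M$ and $v,v'\in(\CN^N)^\Sigma$. For $(m,n)\in\mathcal I$ define linear functionals on $\mathcal X$ by
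\begin{align*}
\Lambda_{m,n}&=(P^0v)_m(n)+(\dot q_m*\xi)(n),\\
\Lambda'_{m,n}&=(P^0v')_m(n)+(\dot q_m*\eta)(n).
\end{align*}
Let $C$ be the active cell with $n\in C+g$. Put $X=(P^qx)_m(n)$ and $Y=(P^qy)_m(n)$, so that $|X|=|Y|$, and set
\[
f_{m,n}=\begin{cases}
\overline X\Lambda_{m,n}-\overline Y\Lambda'_{m,n},&(m,n)\in\mathcal I\setminus Z,\\[2pt]
\theta_C\Lambda_{m,n}-\Lambda'_{m,n},&(m,n)\in Z .
\end{cases}
\]
Let $F$ be the \emph{real} span of the functionals of the first kind, and let $G$ be the \emph{complex} span of those of the second kind.

The functionals of the first kind are linearly independent over $\CN$. Indeed, for $(m,n)\notin Z$ we have $\theta_CX\ne Y$, and so $|X|=|Y|\ne0$. The kernel of $(w_1,w_2)\mapsto\overline Xw_1-\overline Yw_2$ is spanned by $(1,Y/X)$. It does not contain $W_C$, since otherwise $\theta_C=Y/X$. Take $w\in W_C$ outside this kernel, choose $\dot q_m$ by (T), and let the other components of $\dot q$, as well as $v$ and $v'$, be zero. At this triple $f_{m,n}\ne0$, whereas $f_{m',n'}=0$ if $m'\ne m$ or $n'\prec n$. This triangular structure proves the independence. In particular,
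\[
\dim_\RN F=|\mathcal I|-|Z|,\qquad F\cap\I F=\{0\}.
\]

Next restrict the functionals of the second kind to $\dot q=0$, $v=0$. They become $-(P^0v')_m(n)$, and different cells involve disjoint entries of $v'$. Hence $\dim_\CN G\ge|Z|-\Delta$. Since $G$ contains the direct sum of $F\cap G$ and $\I(F\cap G)$, we also have $\dim_\RN(F\cap G)\le\dim_\CN G$. Therefore
\begin{equation}\label{eq:FG}
\dim_\RN(F+G)\ge\dim_\RN F+\dim_\CN G\ge|\mathcal I|-\Delta .
\end{equation}
A complex linear functional is determined by its real part. So \eqref{eq:FG} is a lower bound for the real codimension in $\mathcal X$ of
\[
\mathcal N=\{z\in\mathcal X:\operatorname{Re}f(z)=0\text{ for all }f\in F+G\}.
\]

Now let $\dot q\in\mathcal T$ and $z=(\dot q,\dot x|_\Sigma,\dot y|_\Sigma)$. Since $q_m*\dot\zeta=0$ on $D_{4s}$, \eqref{eq:pert} gives $\dot X=\Lambda_{m,n}(z)$ and $\dot Y=\Lambda'_{m,n}(z)$. Differentiating $|X|^2=|Y|^2$ gives $\operatorname{Re}f_{m,n}(z)=0$ for $(m,n)\notin Z$. Differentiating $\theta_CX=Y$ gives $f_{m,n}(z)=0$ for $(m,n)\in Z$. Thus $\dot q\mapsto z$ is a real linear injection of $\mathcal T$ into $\mathcal N$. The pairs $(v,v')$ have real dimension $4NJb^d$, so comparing dimensions yields
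\[
|\mathcal I|-\Delta\le4NJb^d+\operatorname{codim}\mathcal T .
\]
By \eqref{eq:b} we have $|\mathcal I|>(M-1)Jb^d$. Insert \eqref{eq:Delta} and \eqref{eq:T} and divide by $Jb^d$ to obtain
\[
M<4N+24\,\Gamma(6^d+2^d)+2\le4N+32\cdot102^d+2 .
\]
This contradicts Condition~A and proves Theorem~\ref{thm:bank}.\hfill$\square$

\subsection{The sampling rate}

\begin{corollary}\label{cor:rate}
Let $\SP\subset\TT$ be compact with $|\SP|>0$, and let $\varepsilon>0$. For every sufficiently large $\beta$ there is an $M$ with
\[
R=M/\beta^d\le(4+\varepsilon)\RNy
\]
such that each bank in a dense $G_\delta$ subset of $\mathcal M$ determines every $x\in\LL^2(\SP)$ up to a constant phase. For such a bank, let $x^{(s)}\in\LL^2(\SP)$ be a signal of least norm which reproduces the samples \eqref{eq:data} with $n\in D_s$. Then
\[
\lim_{s\to\infty}\ \min_{|\theta|=1}\|x^{(s)}-\theta x\|=0 .
\]
\end{corollary}

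\begin{proof}
Let $0<\delta<1$, tile $\RN^d$ by closed cubes of side $(1-\delta)L$, and let $N$ be the number of tiles which meet $\SP$. Each tile lies in an open cube of side $L$, so Condition~B holds. The union of these tiles lies within distance $\sqrt d\,L$ of the compact set $\SP$. Hence $N(1-\delta)^dL^d\to|\SP|$ as $\beta\to\infty$. With $M=4N+\kappa_d$ we get
\[
\frac R{\RNy}=\frac{(4N+\kappa_d)L^d}{|\SP|}\longrightarrow\frac4{(1-\delta)^d}.
\]
Take $\delta$ small and apply Theorem~\ref{thm:main}.

The signals $x^{(s)}$ exist by weak compactness, and $\|x^{(s)}\|\le\|x\|$. Every weak limit of a subsequence has the same samples as $x$, so it equals some $\theta x$ with $|\theta|=1$. Its norm is $\|x\|$, and therefore the subsequence converges in norm.
\end{proof}

For completeness we check, by a perturbation argument, that the constant four in Corollary~\ref{cor:rate} cannot be lowered. The corresponding question for $4N-5$ vectors in $\CN^N$ is treated in \cite{Li}.

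\begin{proposition}\label{prop:sharp}
Let $\SP\subset\TT$ be compact with $|\SP|>0$ and $|\partial\SP|=0$, and let $\varepsilon>0$. If $\beta$ is sufficiently large and $R\le(4-\varepsilon)\RNy$, then recovery in $\LL^2(\SP)$ fails for all banks in a nonempty open subset of $\mathcal M$.
\end{proposition}

\begin{proof}
For small $\delta>0$ and large $\beta$, the set $\SP$ contains $N$ disjoint open cubes of side $(1+\delta)L$ with $M\le4(N-2)$. Choose real smooth $\chi_j$, compactly supported in the $j$th cube, with $\sum_{a\in\ZN^d}\chi_j(t+La)^2=L^{-d}$. The functions $\chi_j(t)\E^{-\I\beta n\cdot t}$ are orthonormal, and we identify their closed span with $\ell^2(\ZN^d;\CN^N)$. Let the rows of a matrix $B$ be $M$ distinct forms among
\[
v\mapsto v_1+\sigma v_2+\omega v_j,\quad\sigma=\pm1,\ \ \omega\in\{1,\I\},\ \ 3\le j\le N.
\]
If each $p^{(m)}$ is uniformly close to $\sum_jB_{m,j}\chi_j$, then the samples are $|Bx(n)+(Ex)(n)|^2$, where $E$ is an operator of small norm.

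Consider the equations $|Bv+a|^2=|Bv'+a'|^2$ with $(v_1,v_2)=(1,0)$ and $(v'_1,v'_2)=(0,1)$. They hold when all remaining variables vanish. At this point their differential in $(v_j,v'_j)_{j\ge3}$ consists of the independent forms $2\operatorname{Re}(\omega(v_j-\sigma v'_j))$. By the implicit function theorem there is a smooth solution $(v,v')=\Theta(z)$ for $z=(a,a')$ in a closed ball $\|z\|\le\delta_0$. On the convex cone $\|z\|\le\delta_0\tau$, the map $\widetilde\Theta(\tau,z)=\tau\Theta(z/\tau)$, with $\widetilde\Theta(0,0)=0$, has bounded derivative and is therefore Lipschitz. Its values still satisfy $|Bv+a|=|Bv'+a'|$.

Put $z_n=((Ex)(n),(Ey)(n))$ and $\tau_n=\mathbf 1_{\{n=0\}}+\|z_n\|/\delta_0$. If $\|E\|$ is small, then $(x,y)\mapsto(\widetilde\Theta(\tau_n,z_n))_n$ is a contraction of $\ell^2\times\ell^2$. The two signals of its fixed point have the same samples, while $x_1(0)\ge1$ and $y_1(0)=0$.
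\end{proof}

\section{Discussion and Outlook}
\label{sec:Disc}

To set up the system one chooses $\beta$, covers the support by $N$ cubes of side $2\pi/\beta$, and takes $M=4N+\kappa_d$ modulators. The rate is then
\[
R=\Big(4+\frac{\kappa_d}N\Big)\,\frac{N(2\pi/\beta)^d}{|\SP|}\,\RNy ,
\]
which approaches $4\RNy$ for efficient coverings and large $\beta$. For a square and a cube, sampling the patterns of \cite{JR} costs $20\RNy$ and $56\RNy$, respectively. For a single interval the rate $4\RNy$ was already available, and there the new points are that generic modulators work and that they do not depend on the support.

This independence also allows for unknown supports. If each of two compact supports is covered by $N_0$ cubes, then their union satisfies Condition~B with $N=2N_0$. So $8N_0+\kappa_d$ modulators separate all such signals. Up to the additive constant, this is the factor eight of \cite{Yapar}, now without excluded signals and in every dimension. By Fourier duality, all results also hold for bandlimited signals observed through $M$ linear filters.

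These gains have a cost compared with \cite{YPB}. The modulators are infinite series rather than finite sums, they are not explicit, and their number is large. The reconstruction in Corollary~\ref{cor:rate} converges, but it requires nonconvex minimization, and uniform Lipschitz stability is impossible for frames in infinite dimensions \cite{CCD}. We have not decided whether the rate $4\RNy$ itself can be attained for $d\ge2$. Proposition~\ref{prop:sharp} also leaves open whether exceptional modulators can work below it.

\end{document}
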